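# Unconfused Multiclass Learning Without the Confusion Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of linear classifiers with $Q$ classes from labels corrupted by a confusion matrix. Louche and Ralaivola (2013) addressed this problem when the matrix is known and invertible and the classes have a margin. For an unknown matrix, the standard remedy is a search whose cost is exponential in $Q$. We give an algorithm that is polynomial in all parameters, including $Q$, for every unknown matrix that mislabels each class with probability at most $\eta<1/3$. It works for every input distribution and needs no margin. It also handles every invertible matrix of which a coarse approximation is available, so the known-matrix setting is a special case. For an arbitrary unknown invertible matrix and margin $\theta$, we give a quasi-polynomial algorithm with exponent $O(\log(2/\theta))$.

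## 1. Introduction

**Context.** Let $t$ be a linear classifier on $\mathbb R^d$ with classes $\{1,\dots,Q\}$. A learner observes independent pairs $(X,Y)$, where
$$\mathbb P(Y=p\mid X=x)=C_{p\,t(x)}$$
for a *confusion matrix* $C$, and wants to predict $t(X)$. The binary problem was solved by Bylander (1994) with a margin and by Blum et al. (1996) without one.

Louche and Ralaivola (2013) extended this approach to the ultraconservative algorithms of Crammer and Singer (2003). Their main result states that their algorithm, UMA, converges from a polynomial sample if $t$ has a margin and $C$ is invertible and *given to the learner*. Loss-correction methods (Patrini et al., 2017) also use $C$. Some condition such as invertibility is needed: Diakonikolas et al. (2025) prove super-polynomial statistical query lower bounds for a known singular matrix with $Q=3$. Recent algorithms for stronger noise models restrict the input distribution (Diakonikolas et al., 2026; Adhikari and Zeng, 2026).

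Much less is known about computation when $C$ is not given. With two classes, one can try all noise rates on a grid (Kearns, 1998; Ralaivola et al., 2006). With $Q$ classes, this grid has dimension $Q(Q-1)$. Identifiability and estimation have been studied through decontamination (Blanchard and Scott, 2014; Katz-Samuels et al., 2019), anchor points (Patrini et al., 2017), volume minimization (Li et al., 2021) and selective classification (de Juan et al., 2026). These methods rely on estimating the noisy posterior or on finding regions where one class predominates. Here a class is an intersection of $Q-1$ halfspaces, and general algorithms for such sets take super-polynomial time even with a margin and clean labels. The bounds of Klivans and Servedio (2008) are exponential in $Q$ or in $\theta^{-1/2}$, and that of Patel and Vempala (2026) is $2^{\tilde O(\sqrt d)}$. To our knowledge, no distribution-free algorithm polynomial in $Q$ was known for arbitrary unknown confusion at any fixed positive noise rate.

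**Example.** Documents are sorted into a thousand categories by an annotator who is right at least 70% of the time in each category. The mistakes follow an unknown pattern that depends on the category. No verified labels are available, so $C$ cannot be estimated by comparison with the truth.

**Contributions.** We prove the following.

1. If $C$ is unknown and $C_{qq}\ge1-\eta$ for all $q$, with $\eta<1/3$, then a linear classifier of risk $\varepsilon$ can be learned with confidence $1-\delta$ in time polynomial in $d$, $Q$, $1/\varepsilon$, $1/\delta$, $1/(1-3\eta)$ and the bit length of the examples. No margin is needed.
2. More generally, polynomial time suffices for any well-conditioned $C$ that is known up to a constant relative error. This includes the setting of UMA. Both results follow from Theorem 7 and Corollary 9.
3. If $t$ has margin $\theta$ and all we know about $C$ is that $\|C^{-1}\|\le\kappa$, then the law of $Y$ given $X$ can be learned in time $\mathrm{poly}(d,\log\frac1\delta)\,(Q\kappa/\theta\varepsilon)^{O(\log(2/\theta))}$ (Theorem 8). This yields $t$ when the correct label is the most likely one by a non-negligible gap.

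The additive update we use is that of multicalibration (Hébert-Johnson et al., 2018), with tests that are polynomial in the current prediction as in Gopalan et al. (2022). The margin is removed with the transform of Forster (2002), in the algorithmic form of Diakonikolas et al. (2021). Our contribution is a small family of tests that can be built without $C$ and that only an accurate predictor can pass.

**Organization of the paper.** Section 2 gives the setting. Section 3 presents the algorithm and its analysis, and then treats arbitrary invertible matrices. Two technical proofs are in the appendices.

## 2. Setting and Problem

### 2.1 Noisy Labels with an Unknown Confusion Matrix

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{1\to1}$ for the largest $\ell_1$ norm of a column. The basis vectors of $\mathbb R^Q$ are $e_q$, and $\Sigma_Q$ is the probability simplex.

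The input $X$ has an arbitrary distribution on $\mathcal X=\{x\in\mathbb R^d:0<\|x\|\le1\}$. The concept is $t(x)=\arg\max_q\langle w_q^*,x\rangle$, with ties going to the smallest index. The columns $c_q$ of $C$ lie in $\Sigma_Q$, and $\mathbb E[e_Y\mid X]=c_{t(X)}$. Throughout, $C$ is invertible and the learner knows a bound $\kappa\ge\|C^{-1}\|$. Since $1$ is an eigenvalue of $C$, we have $\kappa\ge1$.

The learner also holds a column-stochastic *reference matrix* $C_0$ with $\|C_0^{-1}\|\le\kappa$. A learner with no estimate of the noise takes $C_0=I$. Each of the next three assumptions is used only where it is mentioned, and its parameter, in $(0,1]$, is then known.

**Assumption A (dominance).** The matrix $A=C^{-1}C_0$ satisfies $A_{jj}-\sum_{r\ne j}|A_{rj}|\ge\gamma$ for all $j$.

**Assumption B (margin).** We have $\|w_q^*\|\le1$ for all $q$, and almost surely $\langle w^*_{t(X)}-w^*_r,X\rangle\ge\theta$ for all $r\neq t(X)$.

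**Assumption C (naming).** We have $(C_0^{-1}C)_{qq}\ge(C_0^{-1}C)_{rq}+\sigma$ for all $r\ne q$.

Assumption C serves only to attach names to the classes. Some such convention is necessary, because permuting the classes together with the columns of $C$ does not change the data.

**Proposition 1.**

(i) *If $\|C^{-1}(C_0-C)\|_{1\to1}\le1/3$, and in particular if $C_0=C$, then Assumptions A and C hold with $\gamma=2/3$ and $\sigma=1/2$.*

(ii) *If $C_{qq}\ge1-\eta$ for all $q$, with $\eta<1/3$, then they hold for $C_0=I$ with $\gamma=1-3\eta$, $\sigma=1/3$ and $\kappa=3\sqrt Q$.*

*Proof.* (i) We have $\|A-I\|_{1\to1}\le1/3$, which gives $\gamma$. The Neumann series gives $\|A^{-1}-I\|_{1\to1}\le1/2$, which gives $\sigma$.

(ii) Write $C=(I+N)D$, where $D$ is the diagonal of $C$. The matrix $N$ is nonnegative, with column sums at most $\lambda=\eta/(1-\eta)$. Hence $A=D^{-1}\sum_{k\ge0}(-N)^k$. This gives $\|A\|_{1\to1}\le1/(1-2\eta)\le3$, so $\|A\|\le3\sqrt Q$.

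Off the diagonal, only even powers $k\ge2$ contribute positively. Therefore
$$\sum_{r\ne j}(A_{rj})_+\le\frac{\lambda^2}{(1-\eta)(1-\lambda^2)}=\frac{\eta^2}{(1-\eta)(1-2\eta)}.$$
The columns of $A$ sum to one, so
$$A_{jj}-\sum_{r\ne j}|A_{rj}|=1-2\sum_{r\ne j}(A_{rj})_+\ge\frac{1-3\eta}{(1-\eta)(1-2\eta)}\ge1-3\eta.$$
Finally, $C_{qq}-C_{rq}\ge1-2\eta\ge1/3$. ∎

### 2.2 Problem: Learning the Concept from Noisy Data Alone

The goal is a linear classifier $f_W(x)=\arg\max_q\langle w_q,x\rangle$ with small risk $\mathbb P(f_W(X)\ne t(X))$. We first learn a predictor $g:\mathcal X\to\Sigma_Q$ of the *noisy* label for which
$$\mathrm{err}(g)=\mathbb E\,\|g(X)-c_{t(X)}\|_1$$
is small. Section 3.5 converts $g$ into a linear classifier.

We take $\varepsilon,\delta\in(0,1/2)$. Running times count arithmetic operations, including square roots. When no margin is assumed, the examples are rational and the time may also depend polynomially on their bit length. We write $\mathbb P(R)$ for $\mathbb P(X\in R)$ and omit the argument $X$ inside expectations.

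## 3. BUMA: Blind Unconfused Multiclass Algorithm

### 3.1 Algorithm and High Level Justification

BUMA maintains a predictor $g$, initially equal to $(1/Q,\dots,1/Q)$ everywhere. The analysis uses two quantities that the algorithm cannot compute:
$$I_q(x)=\mathbf 1\{t(x)=q\},\qquad\pi(x)=C^{-1}g(x).$$
We call $\pi_q$ the *weight* of class $q$. The weights sum to one, but they may be negative. We want $\pi$ to be close to $e_t$.

Linear separability implies that, once $g$ passes a simple test on a region, two weights cannot both be substantially positive throughout that region. Negative weights can cancel the signal of this test, and we cannot locate them without $C$.

To get around this, we fit a box around the predictions so tightly that each face has noticeable mass. If the box is wide, dominance forces some weight to be positive on a whole face. Fitting a second box inside that face gives either a second positive weight, which is impossible, or a region where $g$ is almost constant. Such a region consists almost entirely of one class. We set it aside and continue. The algorithm does not know which faces are the relevant ones, but there are only $O(Q^2)$ to try.

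**Parameters.** Put $\vartheta=1/(32d^2)$. Under Assumption B we may instead run a *margin version*, with $\vartheta=\theta/2$. Let
$$\omega=\frac{\varepsilon}{24Q\kappa},\quad a=\frac{\gamma\omega}{3Q},\quad\Delta=\frac a{Q\kappa},\quad H=\Big\lceil\frac\kappa\Delta\Big\rceil,\quad M=Q(2H+1),$$
$$m_0=\frac{\varepsilon}{32M},\quad m=\frac{m_0}{4M},\quad\zeta=\frac{\vartheta a^2m}4,\quad\tau=\frac{\zeta}{2\kappa^2\sqrt Q}.$$
Note that $\zeta/m\le a\le1$. Every estimate below uses fresh examples. We argue on the event that all estimates have their stated accuracy, and bound the probability of this event in Theorem 7.

**Tests.** A *probe* is a map $\psi$ from $\mathcal X$ to the unit ball of a Euclidean space. It may depend on $g$. Let
$$Z=\mathbb E[(e_Y-g)\psi^\top]=\mathbb E[(c_t-g)\psi^\top].$$
To *test* $\psi$, compute an empirical mean $\hat Z$ with $\|\hat Z-Z\|_F\le\tau/4$. Accept if $\|\hat Z\|_F\le3\tau/4$. Otherwise reject, and update
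$$g(x)\leftarrow\mathrm{Proj}_{\Sigma_Q}\big(g(x)+\hat Z\psi(x)\big),\tag{1}$$
where the projection is Euclidean.

**Probes of regions.** The probe of a region $R$ with $\mathbb P(R)\ge m$ is
$$\psi_R=\tfrac12\,\mathbf 1_R\cdot g\otimes(1,\ \phi,\ \phi\otimes\phi).$$
We say that $R$ is accepted when $\psi_R$ is. In the margin version, $\phi(x)=x$. Otherwise, Appendix A computes a subspace $V\ne\{0\}$ and an invertible linear map $L:V\to V$, both depending on $R$. We then set $\phi(x)=Lx/\|Lx\|$ on $V$ and $\phi=0$ elsewhere. The construction guarantees
$$\mathbb E[\mathbf 1_R\langle u,\phi\rangle^2]\ge\vartheta\,\mathbb P(R)\quad\text{for every unit vector }u\in V.\tag{2}$$

**Trimming.** Let $h=C_0^{-1}g$, which the algorithm can compute. Then $\pi=Ah$, $|h_j|\le\kappa$ and $|A_{rj}|\le\kappa$. Define the levels $\ell_j(x)=\lfloor h_j(x)/\Delta\rfloor\in\{-H,\dots,H\}$.

The procedure $\mathrm{Trim}(S,\mu)$ maintains integer bounds, initially $\ell_j^-=-H$ and $\ell_j^+=H$. They define a set $T$ and its $2Q$ *faces*:
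$$T=\{x\in S:\ell_j^-\le\ell_j(x)\le\ell_j^+\text{ for all }j\},\qquad F_j^\pm(T)=\{x\in T:\ell_j(x)=\ell_j^\pm\}.$$
The procedure estimates the mass of each face to within $\mu$. If some estimate is below $2\mu$, it deletes that face by moving the corresponding bound inward by one, and repeats. Otherwise it returns $T$.

There are at most $M$ deletions, and each removes mass less than $3\mu$. So if $\mathbb P(S)\ge4M\mu$, the set never becomes empty, and *every face of the returned set has mass at least $\mu$*. We call the returned set *narrow* if $\Delta\sum_j(\ell_j^+-\ell_j^-)\le\omega$, and *wide* otherwise.

> **Algorithm 1: BUMA**
>
> 1. Set $g\equiv(1/Q,\dots,1/Q)$.
> 2. Set $U\leftarrow\mathcal X$.
> 3. Estimate $\mathbb P(U)$ to within $\varepsilon/16$. If the estimate is at most $3\varepsilon/16$, return $g$.
> 4. Set $T_0\leftarrow\mathrm{Trim}(U,m_0)$. For $q=1,\dots,Q$, set $T_q\leftarrow\mathrm{Trim}(F_q^+(T_0),m)$.
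> 5. Test $T_0,\dots,T_Q$ and all their faces. At the first rejection, perform update (1) and go to step 2.
> 6. Remove from $U$ a narrow set among $T_0,\dots,T_Q$, and go to step 3.

At step 4 we have $\mathbb P(U)\ge\varepsilon/8=4Mm_0$, and hence $\mathbb P(F_q^+(T_0))\ge m_0=4Mm$. All calls to Trim therefore satisfy the mass condition, and all tested regions have mass at least $m$. We show next that step 6 can always be carried out.

### 3.2 Accepted Tests Reveal an Almost Pure Region

The $q$th row $b_q$ of $C^{-1}$ has norm at most $\kappa$, and $\langle b_q,c_t-g\rangle=I_q-\pi_q$. An accepted probe has $\|Z\|_F\le\tau$. It therefore satisfies
$$\big|\mathbb E[(I_q-\pi_q)\langle v,\psi\rangle]\big|\le\kappa\tau\|v\|\quad\text{for all }q\text{ and }v.\tag{3}$$
We have $1=\langle(1,\dots,1),g\rangle$ and $\pi_r=\langle b_r,g\rangle$. So if $R$ is accepted, then for all $q,r$, all $\|u\|\le1$ and all $i\in\{0,1,2\}$,
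$$\big|\mathbb E[\mathbf 1_R(I_q-\pi_q)\langle u,\phi\rangle^i]\big|\le\zeta,\qquad\big|\mathbb E[\mathbf 1_R(I_q-\pi_q)\,\pi_r\langle u,\phi\rangle^i]\big|\le\zeta.\tag{4}$$
In particular $\mathbb E[\mathbf 1_R\pi_r]\ge-\zeta$. Since $\mathbb P(R)\ge m$ and $\zeta/m\le a$,
$$\text{for each }r,\text{ an accepted region contains a point where }\pi_r\ge-a.\tag{5}$$

**Proposition 2.** *If $R$ is accepted, there are no two distinct classes $q,r$ with $\pi_q\ge a$ and $\pi_r\ge a$ throughout $R$.*

*Proof.* Suppose that $q<r$ are two such classes. We first find $u$ with $\|u\|\le1$ such that $s=\langle u,\phi\rangle$ is nonnegative on class $q$, nonpositive on class $r$, and
$$\mathbb E[\mathbf 1_RI_q\,s]\ge\vartheta am-\zeta.\tag{6}$$

In the margin version, take $u=(w_q^*-w_r^*)/2$. Then $s\ge\vartheta$ almost surely on class $q$, and (4) gives $\mathbb E[\mathbf 1_RI_q]\ge am-\zeta$. This proves (6).

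In the general version, (2) and (4) give
$$\mathbb E[\mathbf 1_RI_p\langle u,\phi\rangle^2]\ge\vartheta am-\zeta>0\quad\text{for }p\in\{q,r\}\text{ and every unit }u\in V.\tag{7}$$
Thus class $r$ meets $V$. Since ties favor $q$, the orthogonal projection $w$ of $w_q^*-w_r^*$ onto $V$ is nonzero. Take $u=L^{-\top}w/\|L^{-\top}w\|$. On $V$, the function $s$ has the sign of $\langle w_q^*-w_r^*,x\rangle$, and elsewhere it vanishes. On class $q$ we have $0\le s\le1$, so $s\ge s^2$ and (7) implies (6).

Now apply (4) to the identity
$$I_q\pi_r-I_r\pi_q=(I_q-\pi_q)\pi_r-(I_r-\pi_r)\pi_q.\tag{8}$$
Since $-sI_r\pi_q\ge0$ on $R$, we obtain
$$2\zeta\ge\mathbb E[\mathbf 1_R\,s\,(I_q\pi_r-I_r\pi_q)]\ge a\,\mathbb E[\mathbf 1_RI_q\,s]\ge\vartheta a^2m-\zeta=3\zeta,$$
a contradiction. ∎

The next proposition produces a positive weight on a region that is defined without reference to $C$.

**Proposition 3.** *Under Assumption A, let $T$ be a wide set from step 4 whose faces are all accepted. Then there is a class $r$ such that $\ell_r^+>\ell_r^-$ and $\pi_r\ge a$ throughout $F_r^+(T)$.*

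*Proof.* Put $\lambda_j=\Delta(\ell_j^+-\ell_j^-)\ge0$. Exchanging the order of summation gives
$$\sum_r\Big(A_{rr}\lambda_r-\sum_{j\ne r}|A_{rj}|\lambda_j\Big)=\sum_j\lambda_j\Big(A_{jj}-\sum_{r\ne j}|A_{rj}|\Big)\ge\gamma\omega.$$
For some $r$, the summand on the left is therefore at least $\gamma\omega/Q=3a$. This forces $\lambda_r>0$.

By (5), there is a point $x'\in F_r^-(T)$ with $\pi_r(x')\ge-a$. Every $x\in F_r^+(T)$ satisfies
$$h_r(x)-h_r(x')\ge\lambda_r-\Delta,\qquad|h_j(x)-h_j(x')|\le\lambda_j+\Delta\quad(j\ne r).$$
Since $\pi=Ah$, $A_{rr}>0$ and $|A_{rj}|\le\kappa$, it follows that
$$\pi_r(x)\ge\pi_r(x')+3a-Q\kappa\Delta\ge a.\qquad∎$$

**Proposition 4.** *Under Assumption A, if every test in step 5 accepts, then one of $T_0,\dots,T_Q$ is narrow.*

*Proof.* Suppose that all are wide. Proposition 3 applied to $T_0$ gives a class $q$ with $\pi_q\ge a$ on $F_q^+(T_0)$, and hence on $T_q$.

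The level $\ell_q$ is constant on $T_q$, and both faces $F_q^\pm(T_q)$ are nonempty. So the bounds of $T_q$ satisfy $\ell_q^+=\ell_q^-$. Proposition 3 applied to $T_q$ therefore gives a class $r\ne q$ with $\pi_r\ge a$ on $F_r^+(T_q)$. Both weights are at least $a$ on this accepted face, which contradicts Proposition 2. ∎

**Proposition 5.** *If $T$ is narrow and accepted, then $\mathbb E\big[\|g-c_t\|_1\mid X\in T\big]\le\varepsilon/2$.*

*Proof.* On $T$, each weight varies by at most $\kappa(\omega+Q\Delta)=\kappa\omega+a$. By Proposition 2, there is a class $q$ such that, for every $r\ne q$, some point of $T$ has $\pi_r<a$. By (5), some point of $T$ also has $\pi_r\ge-a$. Hence
$$|\pi_r|\le\kappa\omega+2a\le2\kappa\omega\quad\text{on }T,\text{ for all }r\ne q.$$

The weights sum to one, so $\|\pi-e_q\|_1\le4Q\kappa\omega$ on $T$. By (4), $\mathbb P(t=r\mid X\in T)\le2\kappa\omega+a\le4\kappa\omega$ for $r\ne q$. Since $C$ is column-stochastic,
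$$\|g-c_t\|_1=\|C(\pi-e_t)\|_1\le\|\pi-e_q\|_1+2\cdot\mathbf 1\{t\ne q\}.$$
The conditional expectation is thus at most $12Q\kappa\omega=\varepsilon/2$. ∎

### 3.3 Convergence and Stopping Criterion

The following is the usual potential argument of multicalibration.

**Proposition 6.** *For any sequence of probes, update (1) is performed at most $6/\tau^2$ times.*

*Proof.* The potential $\Phi=\mathbb E\|g-c_t\|^2$ is initially at most $1$. At a rejection, $\|Z\|_F>\tau/2$. Projection onto $\Sigma_Q$ does not increase the distance to $c_t$, so
$$\Phi_{\rm new}\le\Phi-2\langle Z,\hat Z\rangle+\|\hat Z\|_F^2=\Phi-\|Z\|_F^2+\|\hat Z-Z\|_F^2\le\Phi-\tfrac3{16}\tau^2.\qquad∎$$

We can now prove the main result.

**Theorem 7.** *Under Assumption A, for every distribution of $X$ and every linear concept $t$, BUMA returns a predictor with $\mathrm{err}(g)\le\varepsilon$ with probability at least $1-\delta$. It uses*
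$$\mathrm{poly}\big(d,\ Q,\ \kappa,\ 1/\gamma,\ 1/\varepsilon,\ \log(1/\delta)\big)$$
*examples. Its running time, and the time to evaluate $g$, are polynomial in the same quantities and the bit length of the examples. If Assumption B also holds, then in the margin version $1/\theta$ replaces $d$ in the sample bound, and the time is polynomial in $d$ and the sample size.*

*Proof.* Suppose first that all estimates are accurate and that (2) holds whenever it is required. By Proposition 4, step 6 is always possible. It removes mass at least $m$ from $U$, so it is executed at most $1/m$ times for any one predictor $g$. Together with Proposition 6, this shows that the algorithm stops.

When it stops, $\mathbb P(U)\le\varepsilon/4$. Since $U$ is reset after every update, $\mathcal X\setminus U$ is a disjoint union of sets that are narrow and accepted for the *final* $g$. Proposition 5 gives
$$\mathrm{err}(g)\le\varepsilon/2+2\,\mathbb P(U)\le\varepsilon.$$

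Such a run makes at most $K=O(Q^2M/(m\tau^2))$ estimates and calls to Appendix A. Give each of them failure probability $\delta'=\delta/K$. Abort if this budget is exceeded or if a step cannot be carried out. Each call uses fresh data, so its guarantee holds conditionally on the past. By a union bound, all calls succeed with probability at least $1-\delta$.

A mass estimate needs $O(m^{-2}\log(1/\delta'))$ examples, by Hoeffding's inequality. The matrix $\hat Z$ is a mean of $n$ independent matrices of Frobenius norm at most $\sqrt2$, so its expected error is at most $\sqrt{2/n}$. By McDiarmid's inequality, $n=O(\tau^{-2}\log(1/\delta'))$ examples suffice, in any dimension. Appendix A has polynomial cost, and the margin version does not use it.

Finally, $g$ is stored as the list of its updates. The region in each update is described by $O(1/m)$ boxes in the levels of the preceding predictor. Given $x$ and the value of that predictor at $x$, update (1) takes polynomial time. One pass through the list therefore evaluates $g(x)$. ∎

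### 3.4 Arbitrary Invertible Matrices

Without Assumption A, we no longer know how to find regions where the weights are positive. We use instead one probe of logarithmic degree, which is rich enough to detect two large weights of either sign.

Suppose that Assumption B holds. In this subsection and Appendix B, the parameters are
$$k=\lceil\log_2(2/\theta)\rceil,\qquad\nu_0=\frac{\varepsilon^2}{12Q^3\kappa},\qquad p=\max\Big\{2,\Big\lceil\frac{3\log_2(1/\nu_0)}k\Big\rceil\Big\},\qquad\nu=2^{-pk/3},$$
$$J=6k+6,\qquad n=\max\{4J+4k,\ 2pk\},\qquad\tau=\frac{\nu^{6J}}{4\kappa(n+1)}.$$
They satisfy $\theta\nu_0/4\le\nu\le\nu_0$. Start from the uniform predictor and test
$$\psi(x)=\frac1{n+1}\big(g(x)^{\otimes i}\otimes x^{\otimes i'}\big)_{0\le i,i'\le n}.\tag{9}$$
After a rejection, update $g$ and test the new probe (9). Return $g$ at the first acceptance.

**Theorem 8.** *Under Assumption B, for every confusion matrix with $\|C^{-1}\|\le\kappa$, this procedure returns a predictor with $\mathrm{err}(g)\le\varepsilon$ with probability at least $1-\delta$. It uses*
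$$\big(Q\kappa/(\theta\varepsilon)\big)^{O(\log(2/\theta))}\log(1/\delta)$$
*examples, and time polynomial in this number and $d$.*

*Proof.* The sample bound follows from Proposition 6 and the cost of a test computed in Theorem 7. The tensors need not be formed, since
$$\langle\psi(x),\psi(x')\rangle=\frac1{(n+1)^2}\sum_{i=0}^n\langle g(x),g(x')\rangle^i\sum_{i'=0}^n\langle x,x'\rangle^{i'}.$$
Store the examples used in each update, together with their predictions at that time. Both $\|\hat Z\|_F$ and $\hat Z\psi(x)$ can then be computed from these inner products, which gives the time bound.

Appendix B shows that, once (9) is accepted,
$$\mathbb P\big(t=q,\ |\pi_q|\ge\kappa\nu,\ |\pi_r|\ge\kappa\nu\big)\le\nu\quad\text{for all }q\ne r.\tag{10}$$
Outside an event of probability at most $Q^2\nu$, we therefore have either $|\pi_t|<\kappa\nu$ or $|1-\pi_t|=|\sum_{r\ne t}\pi_r|<Q\kappa\nu$. Every real $z$ satisfies $z(1-z)\le\min\{|z|,|1-z|,1/4\}$. Hence
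$$\mathbb E[\pi_t(1-\pi_t)]\le Q\kappa\nu+Q^2\nu/4.$$

By (3), we also have
$$\big|\mathbb E[\pi_t-\|\pi\|^2]\big|=\Big|\sum_q\mathbb E[(I_q-\pi_q)\pi_q]\Big|\le Q\kappa^2(n+1)\tau\le Q\kappa\nu.$$
Combining the two bounds gives $\mathbb E\sum_{r\ne t}\pi_r^2\le3Q^2\kappa\nu$. By the Cauchy–Schwarz inequality,
$$\mathrm{err}(g)\le\mathbb E\|\pi-e_t\|_1\le2\,\mathbb E\sum_{r\ne t}|\pi_r|\le2\sqrt{3Q^3\kappa\nu}\le\varepsilon.\qquad∎$$

### 3.5 Recovering a Linear Classifier

There is an $n_0=\mathrm{poly}(d,Q,1/\varepsilon,\log(1/\delta))$ such that, with probability at least $1-\delta/3$, every linear classifier consistent with $n_0$ correctly labelled random examples has risk at most $\varepsilon$ (Shalev-Shwartz and Ben-David, 2014, Chapter 29).

**Corollary 9.** *Add Assumption C to the hypotheses of Theorem 7 or Theorem 8. Then a linear classifier of risk at most $\varepsilon$ is obtained, with probability at least $1-\delta$, from one run of the corresponding algorithm at accuracy $\sigma\delta/(6\kappa n_0)$ and one linear program.*

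*In particular, for $\eta<1/3$, linear classifiers are learnable under every input distribution and every unknown $C$ with $\min_qC_{qq}\ge1-\eta$. The time is polynomial in $d$, $Q$, $1/\varepsilon$, $1/\delta$, $1/(1-3\eta)$ and the bit length of the examples.*

*Proof.* Run the algorithm with failure probability $\delta/3$, and let $\hat t(x)=\arg\max_j(C_0^{-1}g(x))_j$. If $\hat t(x)\ne t(x)$, then Assumption C gives $\|C_0^{-1}(g(x)-c_{t(x)})\|_\infty\ge\sigma/2$. Hence $\|g(x)-c_{t(x)}\|_1\ge\sigma/(2\kappa)$. By Markov's inequality, the risk of $\hat t$ is at most $\delta/(3n_0)$.

Label $n_0$ fresh points with $\hat t$. With probability at least $1-\delta/3$, all the labels are correct. For each point $x$ with label $q$, impose $\langle w_q-w_r,x\rangle\ge1$ for $r<q$ and $\langle w_q-w_r,x\rangle\ge0$ for $r>q$. A multiple of $(w_1^*,\dots,w_Q^*)$ is feasible, and every solution is consistent with the sample. This proves the first claim. The second follows from Proposition 1(ii). ∎

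## 4. Conclusion

Efficient multiclass learning does not require the confusion matrix when the noise rate is below $1/3$. For any well-conditioned matrix, a constant relative approximation is enough. Neither result needs a margin. With a margin, conditioning alone gives a quasi-polynomial algorithm.

The results are theoretical. The polynomials have large degree, and we claim no better rate than earlier methods when $C$ is known exactly. The threshold $1/3$ comes from Proposition 1, and we have no matching lower bound. It remains open whether polynomial time is possible for all noise rates below $1/2$, or for all unknown well-conditioned matrices.

## Appendix A. Rescaling a Region

We use the following consequence of Diakonikolas et al. (2021, Theorem 1.4).

> Given a finite set $S$ of nonzero integer points in $\mathbb R^d$, one can compute a nonzero subspace $V$ and an invertible linear map $L:V\to V$ such that
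> $$|S\cap V|\ge\frac{\dim V}d|S|,\qquad\frac1{|S\cap V|}\sum_{x\in S\cap V}\frac{(Lx)(Lx)^\top}{\|Lx\|^2}\succeq\frac{I_V}{2\dim V}.$$
> The time is polynomial in $|S|$, $d$ and the bit length of the points.

Both conclusions are unchanged when individual points are multiplied by positive numbers. The statement therefore also applies to multisets of rational points.

*Proof of (2).* Apply the statement to an independent sample $S$ from the law of $X$ given $X\in R$. Fix a unit vector $u\in V$. On $S\cap V$, the function $\langle u,\phi\rangle^2$ is at most $1$ and has mean at least $1/(2\dim V)$. It is therefore at least $1/(4\dim V)$ on a fraction at least $1/(4\dim V)$ of $S\cap V$. Consequently the set
$$\{x\in V:\langle u,Lx\rangle^2\ge\|Lx\|^2/(4d)\}$$
contains a fraction at least $1/(4d)$ of $S$.

Every set of this form is defined by two quadratic inequalities, one of which expresses $x\in V$. These sets thus form a class of VC dimension $O(d^2)$. By the VC inequality, with $|S|=O(d^4+d^2\log(1/\delta'))$, all their empirical frequencies are within $1/(8d)$ of their conditional probabilities, with probability at least $1-\delta'/2$. On this event, simultaneously for all $u$,
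$$\mathbb E[\langle u,\phi\rangle^2\mid X\in R]\ge\frac1{8d}\cdot\frac1{4d}=\vartheta.$$
Since $\mathbb P(R)\ge m$, rejection sampling produces $S$ from $O(|S|/m)$ examples with probability at least $1-\delta'/2$. ∎

## Appendix B. A Polynomial That Detects Two Large Weights

The building blocks below come from rational approximation of the sign function (Newman, 1964), as used by Beigel et al. (1995) and Klivans and Servedio (2008). Those constructions need a margin in every variable, and the weights have none. The factor $(\alpha\beta)^{2J}$ below compensates for this.

*Proof of (10).* Fix $q\ne r$ and put
$$\alpha=\pi_q/\kappa,\qquad\beta=\pi_r/\kappa,\qquad s=\langle w_q^*-w_r^*,x\rangle/2.$$
These are linear forms of norm at most one, in $g$, $g$ and $x$ respectively. Almost surely, $s\in[2^{-k},1]$ on class $q$ and $-s\in[2^{-k},1]$ on class $r$.

For a polynomial $P$, let $\|P\|_{\rm c}$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Suppose that $P$ has degree at most $n$ in $(\alpha,\beta)$ and at most $n$ in $s$. Applying (3) to each monomial gives, for every class $j$,
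$$\big|\mathbb E[(I_j-\pi_j)P(\alpha,\beta,s)]\big|\le\kappa(n+1)\tau\|P\|_{\rm c}=\tfrac14\nu^{6J}\|P\|_{\rm c}.\tag{11}$$

**Building blocks.** Let $\xi=2^{-p}$, so that $\xi^k=\nu^3$. Define
$$D(z)=\prod_{i=1}^k\Big(\frac{z+2^{-i}}2\Big)^{2p},\qquad N(z)=\prod_{i=1}^k\frac{z^2+\xi^{2i}}2,\qquad S(z)=\frac18\sum_{i=1}^k\frac{2z\,\xi^i}{z^2+\xi^{2i}}.$$
The functions $D$, $N$ and $NS$ are polynomials of degrees $2pk$, $2k$ and $2k-1$. Each has coefficient norm at most one.

Let $z\in[2^{-k},1]$. All the ratios $|2^{-i}-z|/(2^{-i}+z)$ are at most $1$. For an index with $2^{-i}\le z\le2^{1-i}$, the ratio is at most $1/3$. Since $p\ge2$,
$$0\le D(-z)\le9^{-p}D(z)\le\frac\xi{16}D(z),\qquad\nu^{6k}=2^{-2pk^2}\le D(z)\le1.\tag{12}$$

The $i$th term in the sum defining $S$ has the sign of $z$. Its absolute value is at most $2\min\{|z|/\xi^i,\ \xi^i/|z|\}$, and it is at least $\xi$ when $\xi^i\le|z|\le\xi^{i-1}$. Summing two geometric series for the upper bound, we get
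$$zS(z)\ge0,\qquad|S(z)|\le1,\qquad|S(z)|\ge\xi/8\ \text{ for }\nu^3\le|z|\le1.\tag{13}$$

**Upper bound.** Set
$$P=(\alpha\beta)^{2J}N(\alpha)N(\beta)\big[S(\beta)D(s)-S(\alpha)D(-s)\big],\qquad G=(I_q\beta-I_r\alpha)P.$$
Both $\alpha P$ and $\beta P$ are polynomials of coefficient norm at most $2$. Their degrees are at most $4J+4k$ in $(\alpha,\beta)$ and $2pk$ in $s$. By (8),
$$G=(I_q-\pi_q)\beta P-(I_r-\pi_r)\alpha P,$$
so (11) gives $\mathbb E\,G\le\nu^{6J}$.

**Lower bound.** Consider a point of class $q$, where $G=\beta P$. If $|\beta|<\nu^3$, then $\beta S(\beta)D(s)\ge0$ gives
$$G\ge-(\alpha\beta)^{2J}\ge-\nu^{6J}.$$
If $|\beta|\ge\nu^3$, then (12) and (13) give
$$G\ge(\alpha\beta)^{2J}N(\alpha)N(\beta)\,|\beta|\,D(s)\,\frac\xi{16}\ge0.$$

Suppose further that $|\alpha|,|\beta|\ge\nu$. Since $\nu\le1/2$, we have $N(\alpha)N(\beta)\ge(\nu^2/2)^{2k}\ge\nu^{6k}$ and $\xi/16\ge\nu^7$. Therefore
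$$G\ge\nu^{4J+12k+8}=\nu^{6J-4}.$$

On class $r$, the expression for $G$ is the same with $(\alpha,\beta,s)$ replaced by $(\beta,\alpha,-s)$, so again $G\ge-\nu^{6J}$. On all other classes, $G=0$. If $\rho$ denotes the probability in (10), we conclude that
$$\rho\,\nu^{6J-4}-\nu^{6J}\le\mathbb E\,G\le\nu^{6J}.$$
Hence $\rho\le2\nu^4\le\nu$. ∎
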